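# Which Matrix Norms Does Spectral Clustering Need? A Higher-Order Converse Mixing Lemma for Normalized Cuts

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how close an approximate affinity matrix must be to the original if it preserves, to within $\epsilon$, the normalized cut of every partition into at most $k$ clusters. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of the normalized error. For two weighted graphs with the same degrees, we show that the squares of the top $\log k$ singular values sum to $O(\epsilon)$, and that $\sigma_i^2=O(\epsilon/(\log k\log\log k))$ for $i\ge\log^3k$. Neither bound depends on the number of vertices. For $1/k\le\epsilon\le1$ both are optimal up to constants, including the factor $\log\log k$. When the error is positive semidefinite, as in the Nyström method, and $k$ is at least the squared logarithm of the ratio of total to minimum degree, the top $\log k$ singular values themselves sum to $O(\epsilon)$. This is also optimal for $\epsilon\le 1$.

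## 1 Introduction

Spectral clustering is usually scaled up by replacing the affinity matrix $A$ with a cheaper matrix $B$, such as a sparser graph or a Nyström approximation [Williams and Seeger, 2001]. The guarantees for these methods are mostly stated in matrix norms [Gittens and Mahoney, 2013], while the quantity being optimized is the normalized cut.

Mohan and Monteleoni [2017] questioned this practice. They argued through examples that a small relative error in the trace norm is neither necessary nor sufficient for a good clustering. This raises the question of what preserving the objective does require. We study it for approximations that preserve the objective on every partition, since these can be passed to any clustering algorithm.

Let $D$ be the degree matrix of $A$, and let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of
$$E=D^{-1/2}(A-B)D^{-1/2}.$$
Let $\mathrm{dist}_k(A,B)$ be the largest change in normalized cut over all partitions into at most $k$ clusters (Section 2.1). We call $(A,B)$ a *graph pair* if $B$ is nonnegative and has the same degrees as $A$. In that case $E$ is the difference of the two normalized Laplacians. We call the pair *one-sided* if $A-B$ is positive semidefinite, which holds for every Nyström approximation of a positive semidefinite $A$.

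One direction is classical. By Ky Fan's inequality,
$$\mathrm{dist}_k(A,B)\le\sigma_1+\dots+\sigma_k. \tag{1}$$
We prove converses. Throughout, $\log x$ means $\max(1,\ln x)$, and $c,C$ are positive absolute constants that may change from line to line. Our contributions are as follows.

- For graph pairs, normalized cuts control the singular values through their squares.

**Theorem 1.** *Let $k\ge2$, let $(A,B)$ be a graph pair on $n$ vertices, and let $\epsilon=\mathrm{dist}_k(A,B)$. Then*

*(a) $\sum_{i\le\lceil\log k\rceil}\sigma_i^2\le C\epsilon$;*

*(b) $\sigma_i^2\le C\epsilon/(\log k\,\log\log k)$ for every $i\ge\log^3k$;*

*(c) if $k\ge n$, then $\|E\|_F^2\le C\epsilon$.*

- For Nyström-type errors the dependence is linear.

**Theorem 2.** *Let $(A,B)$ be one-sided, and let $k\ge\max\{2,\log^2(\mathrm{vol}(V)/d_{\min})\}$, where $\mathrm{vol}(V)$ and $d_{\min}$ are the total and minimum degree of $A$. Then*
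$$\sum_{i\le\lceil\log k\rceil}\sigma_i\le C\,\mathrm{dist}_k(A,B).$$

- We give examples with prescribed lower bounds on all the singular values.

**Theorem 3.** *Let $k\ge2$, $0<\epsilon\le1$, $s_1\ge\dots\ge s_N>0$ and $R=\lceil\log k\,\log\log k\rceil$. In each case below there is a pair with $\mathrm{dist}_k(A,B)\le\epsilon$ and $\sigma_i\ge cs_i$ for all $i\le N$.*

*(a) If $\sum_is_i^2\le\epsilon$, there is such a graph pair.*

*(b) If $\epsilon\ge1/k$ and $\sum_{i\le R}s_i^2\le\epsilon$, there is such a graph pair.*

*(c) If $\sum_{i\le\lceil\log k\rceil}s_i\le\epsilon$, there is such a pair in which $A$ is positive semidefinite and $B$ is a Nyström approximation of $A$.*

Taking all the $s_i$ equal and comparing with Theorem 1 gives the following.

**Corollary 1.** *Let $k\ge 2$ and $1/k\le\epsilon\le1$. Over graph pairs of all sizes with $\mathrm{dist}_k\le\epsilon$,*
$$\sup\sigma_i=\begin{cases}\Theta\big(\sqrt{\epsilon/i}\big)& i\le\log k,\\[2pt] \Theta\big(\sqrt{\epsilon/(\log k\,\log\log k)}\big)& i\ge\log^3k,\end{cases}$$
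*and the supremum of $\sigma_1+\dots+\sigma_k$ is $\Theta\big(k\sqrt{\epsilon/(\log k\,\log\log k)}\big)$.*

Thus a graph pair that preserves the objective must be close in spectral norm. Its trace and Frobenius errors can be arbitrarily large for fixed $k$, but the Frobenius error must be small if all $k$ are covered. For $\log k<i<\log^3k$ we determine $\sup\sigma_i$ only to within a factor $O(\sqrt{\log\log k})$.

The closest earlier results are the converses to the expander mixing lemma [Bollobás and Nikiforov, 2004; Bilu and Linial, 2006; Butler, 2006]. They bound one singular value in terms of the discrepancy of *pairs* of sets, with a logarithmic loss. A normalized cut sees only the links inside each cluster, and Corollary 1 shows that the loss is then a square root. We use the dyadic decomposition of eigenvectors from these works. Bolla [2016] bounds the $k$th singular value by a multiway discrepancy, which measures uniformity within the blocks of a single partition.

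The higher-order Cheeger inequalities [Louis *et al.*, 2012; Lee *et al.*, 2014] concern Laplacian eigenvalues near zero in a single graph. We borrow their use of Gaussian projections and of the noisy hypercube. Our error matrix is signed, so the main difficulty is that the rest of the spectrum can cancel the eigenvalues being rounded. Results such as [Musco and Musco, 2017; Wang *et al.*, 2019; Loukas, 2019] go from matrix approximation to clustering quality, in the direction of (1). To our knowledge, the dependence on $k$ in the converse direction has not been determined before.

## 2 Preliminaries

### 2.1 Normalized Cuts Of An Approximation

Let $A$ be a symmetric nonnegative matrix on a set $V$ of $n$ vertices, with loops allowed and degrees $d_u>0$. Write $\mathrm{vol}(S)=\sum_{u\in S}d_u$. For a symmetric matrix $B$ and a partition $\mathcal P$ of $V$, let
$$NCut(B,\mathcal P)=\sum_{S\in\mathcal P}\Big(1-\frac{\sum_{u,v\in S}B_{uv}}{\mathrm{vol}(S)}\Big),\qquad \mathrm{dist}_k(A,B)=\max_{|\mathcal P|\le k}\big|NCut(A,\mathcal P)-NCut(B,\mathcal P)\big|.$$
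For a graph pair, $NCut(B,\mathcal P)$ is the usual normalized cut of $B$. In general it is the weighted kernel k-means objective with weights $d_u$ and kernel $D^{-1}BD^{-1}$, up to a term that depends on $\mathcal P$ only through $|\mathcal P|$ [Dhillon *et al.*, 2004].

Some condition on the degrees is needed. If each graph is normalized by its own degrees, then all matrices $ww^T$ with $w>0$ have the same normalized cuts, but their Laplacians can differ by almost $1$ in spectral norm.

### 2.2 Relation Between Cuts And The Error Matrix

Define
$$\Delta=A-B,\qquad \Delta(f,g)=\sum_{u,v}\Delta_{uv}f(u)g(v),\qquad q(S)=\frac{\Delta(1_S,1_S)}{\mathrm{vol}(S)},$$
with $q(\emptyset)=0$. Then $\mathrm{dist}_k$ is the maximum of $|\sum_{S\in\mathcal P}q(S)|$.

Outside the examples of Section 3 we scale so that $\mathrm{vol}(V)=1$, and we take inner products and norms of functions with respect to the weights $d_u$. The operator $W=D^{-1}\Delta$ is then self-adjoint, has the same eigenvalues as $E$, and satisfies $\langle f,Wg\rangle=\Delta(f,g)$. We set $\sigma_i=0$ for $i>n$.

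If $P$ is the orthogonal projection onto the indicators of some disjoint sets, the sum of their values $q(S)$ is $\mathrm{tr}(WP)$. This gives (1). For a graph pair,
$$\sum_v\Delta_{uv}=0,\qquad\sum_v|\Delta_{uv}|\le2d_u. \tag{2}$$

**Lemma 1.** *Let $k\ge2$, and let $(A,B)$ be a graph pair or one-sided, with $\epsilon=\mathrm{dist}_k(A,B)$. Any $m$ disjoint sets satisfy $\sum_S|q(S)|\le4\lceil m/(k-1)\rceil\epsilon$.*

*Proof.* For a graph pair, (2) gives $\Delta(1_S,1_S)=\Delta(1_{V\setminus S},1_{V\setminus S})$. For a one-sided pair, $q\ge0$. In both cases $q(S)$ and $q(V\setminus S)$ cannot have opposite signs, so $|q(S)|\le\epsilon$ for every $S$.

Take at most $k-1$ disjoint sets on which $q$ has one sign. Adding the complement of their union gives a partition, so their values $|q(S)|$ sum to at most $2\epsilon$. Split the given family into such groups. □

### 2.3 Noise Operators

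Give $\{\pm1\}^N$ the uniform probability measure. For $z\in\mathbb C$, let $T_z$ multiply the character $\prod_{i\in I}u_i$ by $z^{|I|}$. It is a symmetric stochastic matrix for $z\in[0,1]$, and a contraction on $L^2$ for $|z|\le1$. We use two published inequalities, valid for all $N$ and all real $f$.

- [Bonami, 1970] For $0\le\theta\le1$, $\ \langle f,T_\theta f\rangle\le\|f\|_{1+\theta}^2$.
- [Beckner, 1975] For $0<y\le1$, $p=1+y^2$ and $p'=p/(p-1)$, $\ \|T_{iy}f\|_{p'}\le\|f\|_p$.

## 3 Why Normalized Cuts Cannot Control More

In this section we prove Theorem 3.

We first note that (1) is tight for every spectrum with $1\ge s_1\ge s_2\ge\cdots$. Let $A=I$, and let $B$ consist of two-vertex components with edge weights $s_i/2$ and loops of weight $1-s_i/2$. Then $\sigma_i=s_i$. Making a singleton of one vertex in each of the first $k-1$ components shows that $\mathrm{dist}_k\ge\frac14\sum_{i\le k}s_i$.

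The square in Theorem 1 comes from links between a large set and a small one.

**Lemma 2.** *If $\sum_is_i^2\le\epsilon\le1$, there is a graph pair with $\sigma_i\ge s_i/2$ for $i\le N$, in which every family of disjoint sets satisfies $\sum_S|q(S)|\le2\epsilon$.*

*Proof.* Let $V_1=\{\pm1\}^N$ with weights $w(u)=2^{-N}$. Let $V_2=\{1,\dots,N\}\times\{\pm1\}$ with weights $w(i,b)=s_i^2/2$. On $V_1\cup V_2$ put $A=ww^T$. The degrees are $Zw$, where $Z=1+\sum_is_i^2\le2$.

Let $\Delta$ have entry $w(i,b)w(u)\,b\,u_i$ between $(i,b)$ and $u$, and zero entries within $V_1$ and within $V_2$. Then $B=A-\Delta$ is nonnegative and has the same degrees as $A$. The off-diagonal block of $E$ has entries $(s_i/Z)(b/\sqrt2)(2^{-N/2}u_i)$, so its singular values are $s_i/Z$.

If $S$ has parts $S_1\subseteq V_1$ and $S_2\subseteq V_2$, then $|q(S)|\le2w(S_1)w(S_2)/w(S)\le2w(S_2)$. Now sum over the family. □

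The next example is a signed mixture of noise operators. Its weight function is chosen so that the mixture can be moved to the imaginary axis, where Beckner's inequality applies.

**Lemma 3.** *Let $k\ge2$, $1/k\le\epsilon\le1$ and $N\ge1$. There is a graph pair with $\sigma_N^2\ge c\epsilon/(\log k\log\log k)$, in which any $k$ disjoint sets satisfy $\sum_S|q(S)|\le9\epsilon$.*

*Proof.* Put $\Lambda=3\log k$ and $h=1/(100\sqrt{\Lambda\ln\Lambda})$. On the quarter disc $|z|\le1$, $0\le\arg z\le\pi/2$, define
$$\chi(z)=\exp\big(i\Lambda z^2(3-\mathrm{Log}\,z)-\Lambda z^4\big),\qquad a(z)=\frac{h^2}{(h+z)^3}.$$
Both functions are continuous there and holomorphic inside. For $z=te^{i\theta}$,
$$-\Lambda^{-1}\ln|\chi(z)|=t^2\big((3-\ln t)\sin2\theta-\theta\cos2\theta\big)+t^4\cos4\theta .$$
Hence $|\chi(t)|\le1$ and $|\chi(iy)|\le e^{-\Lambda y^2}$. On the arc $|z|=1$ we have $|\chi|\le e^{-\Lambda}$, because $\cos4\theta\ge1-2\sin2\theta$ and $\theta\cos2\theta\le\frac12\sin2\theta$. The integral of $|a|$ is at most $1/2$ on the real segment, $\sqrt2$ on the imaginary segment, and $\pi/2$ on the arc.

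Define
$$T=\mathrm{Re}\int_0^1(T_t-T_0)\,a(t)\chi(t)\,dt.$$
This is a symmetric matrix with zero row sums and absolute row sums at most $1$.

*Eigenvalues.* Each of the $N$ coordinate functions is an eigenvector of $T$, with eigenvalue $\int_0^1ta(t)\,\mathrm{Re}\,\chi(t)\,dt$. For $t\le9h$ we have $\Lambda t^4\le\Lambda t^2(3-\ln t)\le0.06$, so $\mathrm{Re}\,\chi(t)\ge1/2$. Also
$$\int_0^{9h}ta(t)\,dt=0.405h,\qquad \int_{9h}^\infty ta(t)\,dt=0.095h.$$
The eigenvalue is therefore at least $h/10$.

*Links between sets.* Let $S_1,S_2$ be subsets of the cube with measures $p_1,p_2$. Put $x=p_1p_2$, and consider the polynomial $\Phi(z)=\mathbb E[1_{S_1}T_z1_{S_2}]$. On the arc, $|\Phi|\le\sqrt x$. On the imaginary segment, Hölder's and Beckner's inequalities give
$$|\Phi(iy)|\le x^{1/(1+y^2)}\le e^{\Lambda y^2}\big(x+e^{-\Lambda/2}\sqrt x\big).$$
For the last step, use $1/(1+y^2)\ge1-y^2$ when $x\ge e^{-\Lambda}$. When $x<e^{-\Lambda}$, first factor out $\sqrt x$ and replace the remaining $x$, whose exponent is nonnegative, by $e^{-\Lambda}$.

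By Cauchy's theorem, the integral of $\Phi a\chi$ over $[0,1]$ can be taken along the imaginary segment and the arc instead. The term with $T_0$ contributes at most $x/2$. Thus
$$|\langle1_{S_1},T1_{S_2}\rangle|\le3\big(p_1p_2+k^{-3/2}\sqrt{p_1p_2}\big). \tag{3}$$

*The graphs.* Take two copies of the cube. Between them, give $A$ the positive part of $\epsilon2^{-N}T$ and give $B$ its negative part. These two parts have equal row sums. Add the same loops to both graphs, so that all degrees are $2^{-N}$ in the first copy and $\epsilon2^{-N}$ in the second.

The off-diagonal block of $E$ is $\sqrt\epsilon\,T$, so $\sigma_N\ge\sqrt\epsilon\,h/10$. By (3), a set with parts $S_1,S_2$ in the two copies has
$$|q(S)|=\frac{2\epsilon|\langle1_{S_1},T1_{S_2}\rangle|}{p_1+\epsilon p_2}\le6\epsilon p_2+3\sqrt\epsilon\,k^{-3/2}.$$
The sum over $k$ disjoint sets is at most $6\epsilon+3\sqrt{\epsilon/k}\le9\epsilon$. □

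**Lemma 4.** *If $\sum_{i\le\lceil\log k\rceil}s_i\le\epsilon\le1$, there are a positive semidefinite affinity matrix $A$ and a Nyström approximation $B$ with $\sigma_i\ge s_i/2$ for $i\le N$ and $\mathrm{dist}_k(A,B)\le20\epsilon$.*

*Proof.* Let $V=\{\pm1\}^N\cup\{0\}$ and $A_{uv}=\prod_i(1+s_iu_iv_i)$. Every degree is $n=2^N+1$. The Nyström approximation from column $0$ is the all-ones matrix. The coordinate functions are eigenvectors of $E$ with eigenvalues $s_i2^N/n\ge s_i/2$.

The first $\lceil\log k\rceil$ factors of $A_{uv}$ have product at most $e^\epsilon$. The remaining $s_i$ are at most $\theta=\epsilon/\lceil\log k\rceil$, so the other factors form a nonnegative kernel whose eigenvalues are dominated by those of $T_\theta$. If $S$ meets the cube in a set of measure $p>0$, Bonami's inequality gives
$$0\le q(S)\le\frac{e^\epsilon p^{2/(1+\theta)}-p^2}{p}.$$
If $p=0$, then $q(S)=0$. By concavity, the sum over a partition into at most $k$ parts is at most $e^\epsilon k^{2\theta}-1\le e^{3\epsilon}-1\le20\epsilon$. □

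*Proof of Theorem 3.* For (b), take the disjoint union of the pair from Lemma 2 for $(s_i)_{i\le R}$ and the pair from Lemma 3. Since $s_i\le\sqrt{\epsilon/R}$ for $i>R$, we get $\sigma_i\ge cs_i$ for all $i\le N$. In a disjoint union, $|q(S)|$ is at most the sum of the corresponding values for the two parts of $S$. Hence $\mathrm{dist}_k\le11\epsilon$. Now divide $\Delta$ by $11$.

Part (a) follows in the same way from Lemma 2 alone. For (c), apply Lemma 4 to $s_i/20$ and $\epsilon/20$. □

## 4 A Rounding Framework

In this section $(A,B)$ is a graph pair and $\epsilon=\mathrm{dist}_k(A,B)$. We show that $\epsilon$ also bounds the error on more flexible objects than partitions. The first step rounds a doubly substochastic kernel to a collection of stars.

**Lemma 5.** *Let $X_1,\dots,X_m$ partition $V$, with $m\le9k$. Let $K$ be constant on each $X_i\times X_j$, with $\sum_vd_v|K(u,v)|\le1$ for all $u$ and $\sum_ud_u|K(u,v)|\le1$ for all $v$. Then*
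$$\Big|\sum_{u,v}\Delta_{uv}K(u,v)\Big|\le C\epsilon.$$

*Proof.* Order the cells so that the volumes $x_i=\mathrm{vol}(X_i)$ are nondecreasing. Write $\delta_{ij}=\Delta(1_{X_i},1_{X_j})$, and let $K_{ij}$ be the value of $K$ on $X_i\times X_j$. Since $|K_{ii}|\le1/x_i$, Lemma 1 bounds the diagonal terms. We may transpose $K$ and exchange $A$ with $B$, so it remains to bound
$$Z=\sum_{i<j,\ \delta_{ij}>0}\delta_{ij}|K_{ij}|.$$

Let each cell $i$ independently choose at most one parent $j>i$ with $\delta_{ij}>0$, choosing $j$ with probability $x_j|K_{ij}|/2$. The children of $j$ have expected total volume at most $x_j/2$. Keep a child of $j$ if the *other* children of $j$ have total volume at most $x_j$. Given that $i$ chose $j$, it is kept with probability at least $1/2$, by Markov's inequality.

Let $Y_j$ be the union of the kept children of $j$. Then $\mathrm{vol}(Y_j)\le2x_j$, and for some outcome
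$$\sum_j\Delta(1_{Y_j},1_{X_j})/x_j\ge Z/4.$$
By polarization,
$$2\Delta(1_{Y_j},1_{X_j})/x_j\le3\big(|q(X_j\cup Y_j)|+|q(X_j)|+|q(Y_j)|\big).$$
The sets $X_j$ are disjoint, and so are the sets $Y_j$. The kept links form a forest, so the stars $X_j\cup Y_j$ with $j$ at even depth are disjoint, as are those with $j$ at odd depth. Apply Lemma 1 to these four families. □

The second step allows fractional clusters.

**Lemma 6.** *Let $f_1,\dots,f_m,g_1,\dots,g_m:V\to\mathbb C$ satisfy $\sum_l|f_l|\le1$ and $\sum_l|g_l|\le1$ pointwise. Let $p_l>0$ satisfy $p_l\ge\max(\|f_l\|_1,\|g_l\|_1)$. Then*
$$\sum_l\frac{|\Delta(f_l,g_l)|}{p_l}\le C\lceil m/\sqrt k\rceil\,\epsilon.$$

*Proof.* By splitting the indices into groups, we may assume $m\le\sqrt k$. By splitting real and imaginary parts into positive and negative parts, we may assume that all the functions are nonnegative. Fix signs $\zeta_l$ so that the left side equals $\sum_l\zeta_l\Delta(f_l,g_l)/p_l$.

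We use the counting argument of [Lenstra *et al.*, 1990]. Add a slack function $f_0$, and maximize this expression over $f_0,\dots,f_m\ge0$, subject to $\sum_{l\ge0}f_l(u)=1$ for all $u$ and $\|f_l\|_1\le p_l$ for $l\ge1$. An optimal extreme point has at most $n+m$ nonzero variables, so at most $m$ vertices are assigned fractionally. Treating these as singletons, all the $f_l$ are constant on the cells of a partition with at most $2m+1$ cells.

Fix these $f_l$ and do the same for the $g_l$. The common refinement has at most $(2m+1)^2\le9k$ cells, and $K(u,v)=\sum_{l\ge1}\zeta_lf_l(u)g_l(v)/p_l$ satisfies the hypotheses of Lemma 5. □

In particular, let $P$ project onto the indicators of $m$ disjoint nonempty sets $S_l$. By (2) we may take $f_l=1_{S_l}$, $g_l=W1_{S_l}/2$ and $p_l=\mathrm{vol}(S_l)$. For any orthonormal eigenvectors $\phi_i$ of $W$ with eigenvalues $\lambda_i$, this gives
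$$\sum_i\lambda_i^2\|P\phi_i\|^2\le\mathrm{tr}(W^2P)=\sum_l\frac{\|W1_{S_l}\|^2}{\mathrm{vol}(S_l)}\le C\lceil m/\sqrt k\rceil\,\epsilon. \tag{4}$$

The third step shows that $W$ nearly annihilates functions spread over many scales. This removes all dependence on $n$. We use the following geometric sum, for $\theta\in\{1/3,1/2\}$:
$$\sum_{t\in\mathbb Z}\min\big(\epsilon2^{|t|},2^{-|t|}\big)^\theta\le C\epsilon^{\theta/2}. \tag{5}$$

**Lemma 7.** *Let $J\le\sqrt k$ be a positive integer. Let $U_j$, $j\in\mathbb Z$, be disjoint sets whose weights $b_j=4^j\mathrm{vol}(U_j)$ satisfy $b_j\le1/J$ and $\sum_jb_j\le4$. If $|f|\le\sum_j2^j1_{U_j}$, then $\|Wf\|\le C\sqrt\epsilon\,J^{-1/4}$.*

*Proof.* Let $\|g\|=1$. Put $U'_j=\{2^{j-1}<|g|\le2^j\}$ and $b'_j=4^j\mathrm{vol}(U'_j)$, so that $\sum_jb'_j\le4$.

Fix $t\in\mathbb Z$. Let $M_j$ and $m_j$ be the larger and the smaller of the volumes of $U_j$ and $U'_{j+t}$, and ignore the indices with $m_j=0$. Define $\gamma_j$ by
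$$\delta_j:=|\Delta(f1_{U_j},g1_{U'_{j+t}})|=2^{2j+t}\gamma_jM_j.$$
By Lemma 6, any $J$ of the $\gamma_j$ sum to at most $C\epsilon$. Treating the largest $J$ separately from the rest gives $\sum_jb_j\gamma_j\le C\epsilon/J$.

By (2), $\delta_j\le2\cdot2^{2j+t}m_j$. This bound, the definition of $\gamma_j$, and their geometric mean give
$$\delta_j\le C\min\Big(2^{-|t|}(b_j+b'_{j+t}),\ \ \epsilon2^{|t|}(b_j+b'_{j+t}),\ \ \sqrt{\gamma_jb_jb'_{j+t}}\Big).$$
Summing over $j$, with Cauchy–Schwarz for the third bound,
$$\sum_j\delta_j\le C\min\big(2^{-|t|},\epsilon2^{|t|},\sqrt{\epsilon/J}\big)\le C(\epsilon/J)^{1/4}\min\big(\epsilon2^{|t|},2^{-|t|}\big)^{1/2}.$$
Summing over $t$ with (5) gives $|\Delta(f,g)|\le C\sqrt\epsilon\,J^{-1/4}$. □

## 5 Analysis

In this section we prove Theorems 1 and 2.

Given $r$ orthonormal eigenvectors $\phi_1,\dots,\phi_r$ of $W$ with eigenvalues $\lambda_i$, let $\phi(v)\in\mathbb R^r$ be the vector of their values at $v$. Define
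$$\eta(v)=|\phi(v)|/\sqrt r,\qquad V_j=\{2^{j-1}<\eta\le2^j\},\qquad b_j=4^j\mathrm{vol}(V_j).$$
Since $\|\eta\|=1$, we have $\sum_jb_j\le4$. Put $J=\lfloor k^{1/8}\rfloor$, and call level $j$ *heavy* if $b_j>1/J$. There are at most $4J$ heavy levels. Let $H$ be their union.

For a graph pair, Lemma 7 applies to $\phi_i1_{V\setminus H}/\sqrt r$ and gives
$$|\lambda_i|\,\|\phi_i1_{V\setminus H}\|^2=|\langle\phi_i,W(\phi_i1_{V\setminus H})\rangle|\le C\sqrt{r\epsilon}\,J^{-1/4}. \tag{6}$$

### 5.1 The Top Singular Values

*Proof of Theorem 1(a) and (c).* For (c), apply Lemma 5 to the partition into singletons, with $K(u,v)=\Delta_{uv}/(2d_ud_v)$.

For (a), let $r=\min\{n,\max(1,\lfloor(\ln k)/10\rfloor)\}$, and choose the eigenvectors with $|\lambda_i|=\sigma_i$. Since the $\sigma_i$ are nonincreasing, it suffices to bound $\sum_{i\le r}\sigma_i^2$.

Divide each heavy level $V_j$ into cells, according to which cube of a grid of side $2^j/8$ contains $\phi(v)$. In units of the side length, the occupied cubes lie in a ball of radius $9\sqrt r$. Its volume is at most $(9\sqrt{2\pi e})^r\le38^r$. The total number of cells is therefore at most $4J\cdot38^r\le C\sqrt k$.

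Let $P$ project onto the indicators of the cells. On $H$ we have $|\phi_i-P\phi_i|\le\eta/4$, so
$$1\le\|P\phi_i\|^2+\tfrac1{16}+\|\phi_i1_{V\setminus H}\|^2.$$
Use (4) for the indices with $\|P\phi_i\|^2\ge1/2$, and (6) for the others. This gives
$$\sum_{i\le r}\sigma_i^2\le C\epsilon+Cr^2\epsilon/\sqrt J\le C\epsilon.\qquad\square$$

*Proof of Theorem 2.* Use the same $r$ and the same grids, now on all levels, after merging all vertices with $\eta\le1$ into level $0$. Since $\eta^2\le1/d_{\min}$, there are at most $3\sqrt k$ levels, and hence at most $Ck$ cells.

Everywhere $|\phi_i-P\phi_i|\le\max(1/8,\eta/4)$, so $\|P\phi_i\|^2\ge1/2$. As $W$ is positive semidefinite, Lemma 1 gives
$$\sum_{i\le r}\sigma_i\le2\,\mathrm{tr}(WP)\le C\,\mathrm{dist}_k(A,B).\qquad\square$$

### 5.2 An Uncertainty Principle

The factor $\log\log k$ comes from the next lemma. It is a local, quantitative form of the Phragmén–Lindelöf argument behind the uncertainty principle of [Hardy, 1933]. Define
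$$\Psi(\alpha,\beta)=\big(\alpha\beta\min(\alpha,\beta)\big)^{1/3}.$$
This function is nondecreasing in each argument and homogeneous of degree one.

**Lemma 8.** *Let $a\ge3$ and $\alpha,\beta>0$. Suppose that an entire function $F$ satisfies $|F(x+iy)|\le\alpha e^{y^2/2}$ and $|F(iy)|\le\beta$ within the disc $|z|\le a$. Then*
$$|F'(0)|\le C\,\Psi(\alpha,\beta)/\sqrt{\ln a}.$$

*Proof.* Scale so that $\max(\alpha,\beta)=1$. We first show that $|F|\le C$ on the disc $|z|\le\sqrt{\ln a}$. By reflection, it suffices to consider the first quadrant.

For $|y_0|\le a/2$, the harmonic function $2((y-y_0)^2-x^2+2ax)$ is nonnegative on the imaginary axis. On the right half of the circle $|z|=a$ it is at least $2|z-iy_0|^2\ge a^2/2$. It therefore dominates $\ln|F|$ on the right half disc. Setting $y=y_0$ gives
$$\ln|F(x+iy)|\le4ax\qquad\text{for }x\ge0,\ |z|\le a/2. \tag{7}$$

For $0<|z|\le a/2$, put $\theta=\arg z$, $\omega=\pi/2-\theta$ and $\ell=10+\ln(a/(2|z|))$. The function $\ell+i\omega=10+\mathrm{Log}(ia/(2z))$ is holomorphic, so
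$$Q(z)=500\,\mathrm{Im}\frac{z^2}{\ell+i\omega}=500|z|^2\,\frac{\ell\sin2\theta-\omega\cos2\theta}{\ell^2+\omega^2}$$
is harmonic. Consider the region $\Omega$ defined by $|z|\le a/2$ and $2/\ell\le\theta\le\pi/2$. There $2\ell\sin\theta\ge3.9$ and $\omega\le\frac\pi2\cos\theta$, so the numerator is at least $2\cos\theta$. Hence
$$Q(z)\ge900\,|z|^2\cos\theta/\ell^2\quad\text{on }\Omega.$$
It follows that $Q\ge\ln|F|$ on the boundary of $\Omega$:

- On the imaginary axis and at the origin, $\ln|F|\le0$.
- On the curve $\theta=2/\ell$, we have $\ln|F|\le y^2/2\le2|z|^2/\ell^2$.
- On the arc $|z|=a/2$, we have $\ell=10$, and (7) gives $\ln|F|\le8|z|^2\cos\theta$.

By the maximum principle, $\ln|F|\le Q\le500|z|^2/\ell$ on $\Omega$. For $\theta<2/\ell$ we have $\ln|F|\le2|z|^2/\ell^2$ directly. When $|z|\le\sqrt{\ln a}$, we have $\ell\ge\frac12\ln a$, and so $|F|\le C$.

Finally, let $\gamma=\min(\alpha,\beta)$. Then $|F|\le\gamma$ on the real or the imaginary diameter. Take $\zeta$ on that diameter with $|\zeta|=h\sqrt{\ln a}$, where $h=\gamma^{1/3}/2$. Cauchy's estimates for the Taylor coefficients give
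$$|F'(0)|\le\Big|\frac{F(\zeta)-F(-\zeta)}{2\zeta}\Big|+\frac{Ch^2}{\sqrt{\ln a}}\le\frac{C\gamma^{2/3}}{\sqrt{\ln a}}.\qquad\square$$

### 5.3 The Remaining Singular Values

We turn to Theorem 1(b). By part (a), we may assume that $\epsilon>0$ and that $k$ exceeds a sufficiently large absolute constant. Put
$$L=\ln k,\qquad r=\lfloor L^3/2\rfloor,\qquad\sigma=\sigma_{2r}.$$
We must show that $\sigma^2\le C\epsilon/(L\ln L)$, so we may also assume
$$\sigma^2\ge\epsilon L^{-1.1}. \tag{8}$$
After exchanging $A$ and $B$ if necessary, we can choose $\phi_1,\dots,\phi_r$ with all $\lambda_i\ge\sigma$.

Let $\nu(v)=d_v\eta(v)^2$, which is a probability measure. Where $\phi\ne0$, write $\hat\phi=\phi/|\phi|$ and $\rho(u,v)=\hat\phi(u)\cdot\hat\phi(v)$. Call $u$ and $v$ *aligned* if $|\rho(u,v)|>L^{-0.6}$. Define
$$G=\big\{u\in H:\ \nu\{v:v\text{ is aligned with }u\}\le k^{-1/4}\big\}.$$
We need two lemmas. The first says that the vertices outside $G$ can be discarded.

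**Lemma 9.** $\displaystyle\sum_{u,v\in G}\Delta_{uv}\,\eta(u)\eta(v)\rho(u,v)\ge\sigma/2$.

*Proof.* Draw $\lceil k^{1/4}\rceil$ vertices independently from $\nu$. Each $u\in H\setminus G$ is aligned with one of them with probability at least $1/2$. Fix an outcome in which the vertices captured in this way have $\nu$-mass at least $\nu(H\setminus G)/2$.

Group the captured vertices by their level, by the first sample aligned with them, and by the sign of $\rho$ with that sample. This gives at most $8J\lceil k^{1/4}\rceil\le\sqrt k$ cells. For a cell $S\subseteq V_j$, projecting on the direction of its sample gives
$$\sum_i\frac{\langle\phi_i,1_S\rangle^2}{\mathrm{vol}(S)}=\frac{\big|\sum_{u\in S}d_u\phi(u)\big|^2}{\mathrm{vol}(S)}\ge L^{-1.2}\,r\,4^{j-1}\mathrm{vol}(S)\ge\tfrac14L^{-1.2}\,r\,\nu(S).$$
By (4) and (8), $\nu(H\setminus G)\le C\epsilon L^{1.2}/(\sigma^2r)\le CL^{-0.7}$. By (6) and (8),
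$$\nu(V\setminus H)=\frac1r\sum_i\|\phi_i1_{V\setminus H}\|^2\le C\sqrt r\,L^{0.55}J^{-1/4}\le L^{-0.7}.$$

Put $\psi_i=\phi_i1_{V\setminus G}$. The sum in the lemma is the average over $i$ of
$$\langle\phi_i-\psi_i,W(\phi_i-\psi_i)\rangle=\lambda_i-2\lambda_i\|\psi_i\|^2+\langle\psi_i,W\psi_i\rangle\ge\sigma-3\sigma_1\|\psi_i\|^2.$$
The average of $\|\psi_i\|^2$ is $\nu(V\setminus G)\le CL^{-0.7}$, and $\sigma_1\le C\sqrt\epsilon$ by part (a). By (8), the loss is at most $\sigma/2$. □

For each heavy level, let $w_j=2^{-j}\eta\,1_{V_j\cap G}$, so that $0\le w_j\le1$. Fix heavy levels $j,j'$, and put
$$M=\mathrm{vol}(V_j)+\mathrm{vol}(V_{j'}),\qquad\alpha=\epsilon M,\qquad\beta=\min\{\mathrm{vol}(V_j),\mathrm{vol}(V_{j'})\}.$$
With $\tau=\sqrt L/10$, define the entire function
$$F(z)=\sum_{u,v\in G}\Delta_{uv}\,w_j(u)w_{j'}(v)\,e^{z\tau\rho(u,v)}.$$
By (2), $|F(iy)|\le2\beta$ for real $y$. The second lemma bounds $F$ off the imaginary axis, by writing its kernel approximately as an average of fractional clusterings.

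**Lemma 10.** *If $z=x+iy$ and $|z|\le L^{0.01}$, then $|F(z)|\le C(\alpha+e^{-\sqrt L}\beta)\,e^{y^2/2}$.*

*Proof.* Let $U=(V_j\cup V_{j'})\cap G$, which we may assume is nonempty, and let $\mu(v)=d_v/M$ on $U$. The total mass of $\mu$ is at most $1$. Since both levels are heavy, $\mu\le4J\nu$. Thus each vertex of $U$ is aligned with a set of $\mu$-mass at most $4k^{-1/8}$.

It follows that, for at most $L$ vertices $v_i\in U$ and real $c_i$ with $\sum_i|c_i|\le L^{0.58}$,
$$\int\exp\Big(\sum_ic_i\rho(u,v_i)\Big)\,d\mu(u)\le e^{L^{-0.02}}+4Lk^{-1/8}e^{L^{0.58}}\le2. \tag{9}$$

*The clusters.* Let $\xi$ be a standard Gaussian vector in $\mathbb R^r$. For $t\in\mathbb C$, put
$$e_t(\xi,u)=\exp\big(t\,\xi\cdot\hat\phi(u)-t^2/2\big).$$
Then $\mathbb E[e_z(\xi,u)e_\tau(\xi,v)]=e^{z\tau\rho(u,v)}$ and $|e_z|=e^{y^2/2}e_x$. Define
$$X(\xi)=\int e_x(\xi,u)\,d\mu(u),\qquad Z(\xi)=\int e_\tau(\xi,v)\,d\mu(v).$$
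Draw $m=\lfloor\sqrt k\rfloor$ independent copies $\xi_1,\dots,\xi_m$ of $\xi$, and set
$$Y(u)=\frac1m\sum_le_x(\xi_l,u)Z(\xi_l),\qquad Y'(v)=\frac1m\sum_le_\tau(\xi_l,v).$$
For every outcome, the hypotheses of Lemma 6 hold for $p_l=2MZ(\xi_l)/m$ and the following functions, which vanish outside $U$:
$$f_l(u)=\frac{w_j(u)\,e^{-y^2/2}e_z(\xi_l,u)Z(\xi_l)}{3m}\,1[Y(u)\le3]\,1[X(\xi_l)\le6],$$
$$g_l(v)=\frac{w_{j'}(v)\,e_\tau(\xi_l,v)}{3m}\,1[Y'(v)\le3].$$
Applying Lemma 6 and taking expectations gives
$$\Big|\sum_{u,v\in U}\Delta_{uv}w_j(u)w_{j'}(v)\tilde K(u,v)\Big|\le C\alpha e^{y^2/2}, \tag{10}$$
where
$$\tilde K(u,v)=\mathbb E\Big[e_z(\xi_1,u)e_\tau(\xi_1,v)\,1[Y(u)\le3,\ Y'(v)\le3,\ X(\xi_1)\le6]\Big].$$

Fix $u,v\in U$, and write $\Gamma=e_x(\xi_1,u)e_\tau(\xi_1,v)$. We show that each of the three excluded events contributes at most $e^{-\sqrt L}$ to $\mathbb E\Gamma$.

*The events for $Y$ and $Y'$.* We have $\mathbb EY'(v)=1$, and $\mathbb EY(u)=\int e^{x\tau\rho(u,v')}d\mu(v')\le2$ by (9). Since $|x|\le\tau$, the second moments of $\Gamma$, $e_xZ$ and $e_\tau$ are all at most $e^{8\tau^2}=k^{0.08}$.

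By Chebyshev's inequality, each of the events $Y(u)>3$ and $Y'(v)>3$ has probability at most $k^{0.08}/m$. By Cauchy–Schwarz, each contributes at most $k^{0.08}/\sqrt m\le e^{-\sqrt L}$.

*The event for $X$.* Shifting the Gaussian gives
$$\mathbb E\big[\Gamma\,1[X(\xi_1)>6]\big]=e^{x\tau\rho(u,v)}\Pr[\tilde X>6],\qquad\tilde X=X\big(\xi+x\hat\phi(u)+\tau\hat\phi(v)\big).$$
For $N=\lceil L^{0.55}\rceil$,
$$\mathbb E\tilde X^N=\int\prod_{i=1}^N\exp\Big(x^2\sum_{i'<i}\rho(u_i,u_{i'})+x^2\rho(u_i,u)+x\tau\rho(u_i,v)\Big)\,d\mu(u_1)\cdots d\mu(u_N).$$
Since $Nx^2+|x|\tau\le L^{0.58}$, we can integrate out $u_N,\dots,u_1$ in turn using (9). Thus $\mathbb E\tilde X^N\le2^N$. By Markov's inequality, the contribution is at most $e^{L^{0.51}}3^{-N}\le e^{-\sqrt L}$.

We conclude that $|\tilde K(u,v)-e^{z\tau\rho(u,v)}|\le3e^{-\sqrt L}e^{y^2/2}$. By (2), the values $|\Delta_{uv}|$ sum to at most $2\beta$ over $V_j\times V_{j'}$. Together with (10), this proves the lemma. □

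We now combine these lemmas.

*Proof of Theorem 1(b).* For heavy levels $j,j'$, let
$$I_{jj'}=\sum_{u,v\in G}\Delta_{uv}w_j(u)w_{j'}(v)\rho(u,v)=F'(0)/\tau.$$
We claim that
$$|I_{jj'}|\le C\,\Psi(\alpha,\beta)/\sqrt{L\ln L}. \tag{11}$$
If $\alpha\ge e^{-\sqrt L}\beta$, this follows from Lemma 10 and Lemma 8 with $a=L^{0.01}$. Otherwise, apply Lemma 6 with $m=1$ to each of the $r$ coordinates of $\hat\phi$. This gives
$$|I_{jj'}|\le Cr\alpha\le Cre^{-\sqrt L/3}\,\Psi(\alpha,\beta),$$
which again implies (11).

With $t=j'-j$, we have
$$2^{j+j'}\alpha\le\epsilon2^{|t|}(b_j+b_{j'}),\qquad 2^{j+j'}\beta\le2^{-|t|}(b_j+b_{j'}).$$
For each $t$, $\sum_j(b_j+b_{j+t})\le8$. By Lemma 9, (11) and (5),
$$\frac\sigma2\le\sum_{j,j'}2^{j+j'}|I_{jj'}|\le\frac{C\epsilon^{1/3}}{\sqrt{L\ln L}}\sum_{t\in\mathbb Z}\min\big(\epsilon2^{|t|},2^{-|t|}\big)^{1/3}\le C\sqrt{\frac{\epsilon}{L\ln L}}.$$
Since $2r\le L^3$, the theorem follows. □

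## 6 Conclusion

We have quantified how much matrix approximation is forced by preserving normalized cuts. Two graphs with the same degrees whose normalized cuts agree to within $\epsilon$, on all partitions into at most $k$ clusters, have Laplacians within $O(\sqrt\epsilon)$ in spectral norm. All but $\log^3k$ singular values of their difference are $O(\sqrt{\epsilon/(\log k\log\log k)})$. Both rates are attained for $1/k\le\epsilon\le1$. We made no attempt to optimize the constants, and those in Theorem 1(b) are very large.

Two questions remain open. The first is whether the sum in Theorem 1(a) can be extended to $\log k\log\log k$ terms, which would match Theorem 3(b) at every index. The second is the size of the later singular values when $\epsilon$ is much smaller than $1/k$.
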